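\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\spn}{span}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[H\"older stability in general position]{H\"older stability of convex
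feasibility problems in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex feasibility problem in $\R^n$ with a nonempty bounded solution set is
stable under perturbations of the data, but the perturbed solutions can approach
that set arbitrarily slowly. We prove that almost every rotation of the data
removes this phenomenon, for arbitrary closed convex sets and simultaneously for
all their translates.

We also determine exactly which H\"older exponents can be guaranteed. For two
sets they are the exponents $\alpha\le 1/3$ if $n=2$, and the exponents
$\alpha<1/(n+1)$ if $n\ge3$. For $r$ sets, $n+1$ is replaced by
$n(\min\{r,n\}-1)+1$, and the critical exponent is again attained only in the
plane. As consequences we obtain H\"older stability of minimal distance points,
in any norm, and sharp polynomial rates for the method of cyclic projections.
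\end{abstract}

\maketitle

\section{Introduction}

Given closed convex sets $C_1,\dots,C_r$, the convex feasibility problem asks for
a point of their intersection $C$. When two sets do not meet, one looks instead
for points that realize their distance. We refer to \cite{BB96} for applications
and algorithms. In practice the sets are known only approximately, so one needs
to know how far a solution of a perturbed problem can be from the true solutions.

De Bernardi, Miglierina and Molho \cite{DMM} proved that, in finite dimension,
the minimal distance points of two converging sequences of convex sets approach
those of the limit sets, provided the latter form a nonempty bounded set. They
obtained a similar result in normed spaces under a rotundity assumption, and the
stability of alternating projections was later studied in \cite{DM}. These
theorems give no rate. The corresponding quantitative property is a H\"older
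error bound
\begin{equation}\label{eq:EB}
\dist(x,C)\le\kappa\,\max_i\dist(x,C_i)^\alpha ,
\end{equation}
which says that an error $\delta$ in the sets causes an error of at most
$\kappa\delta^\alpha$ in the solution. Convexity alone gives no such bound. For
instance, \eqref{eq:EB} fails for every $\alpha>0$ if a planar convex body touches
a line as the graph of $e^{-1/|s|}$ touches the horizontal axis.

Error bounds are known under constraint qualifications \cite{BB93,BB96} and under
algebraic assumptions, such as linear matrix inequalities \cite{Sturm} or convex
polynomial inequalities \cite{BLY,EBRF}. In the algebraic case the worst
exponents are exponentially small in the size of the problem. More general moduli
are considered in \cite{LL}. There are also generic results, with exponent $1/2$,
for linear optimization over semialgebraic sets \cite{BDL} and for certain cones
\cite{WLP}. For arbitrary convex bodies, the method of Ewald, Larman and Rogers
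\cite{ELR} gives a qualitative statement: after almost every rotation, two bodies
can touch only at a single point, however they are translated. See
\cite[Section~2.3]{Schneider}, and \cite{FPR} for a refinement of the underlying
theorem on boundary segments.

In this paper we take arbitrary closed convex sets $A_1,\dots,A_r\subset\R^n$ and
consider the sets $C_i=U_iA_i+z_i$, where the $U_i$ are rotations. We ask for
which $\alpha$ the bound \eqref{eq:EB} holds for \emph{almost every} choice of the
rotations and \emph{every} choice of the translations such that $C\neq\emptyset$.
The order of the quantifiers matters. A random translation almost never makes the
sets touch, whereas touching positions are the ones that appear when a distance or
another parameter is optimized. Here the translations may be chosen in the worst
possible way once the rotations are known.

Our main result, Theorem~\ref{thm:main}, answers this question completely. Put
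\begin{equation}\label{eq:m}
m=n\,(\min\{r,n\}-1).
\end{equation}
The exponents that work for all convex sets are exactly
\[
\alpha\le\frac13\quad\text{if }n=2,\qquad\qquad
\alpha<\frac1{m+1}\quad\text{if }n\ge3 .
\]
The constant $\kappa$ can be chosen locally uniformly in the translations. Thus the
critical exponent is $1/(n+1)$ for two sets, and it is at least $1/(n^2-n+1)$ for
any number of sets. In particular, an arbitrarily small rotation produces an
exponent that is only polynomially small in the dimension. No smoothness,
rotundity, algebraic structure or interior point is required.

Like the proof in \cite{ELR}, ours studies thin slices of convex sets. In place of
a covering by slices, it uses a double integration over normal vectors and flat
directions. The reciprocity between the volume of a slice and the volume of a dual
set, which enters Lemma~\ref{lem:square}, is familiar from the approximation of
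convex bodies by polytopes \cite{AAFM}. To exclude the critical exponent we
construct a convex function that is flat in different directions at different
scales, and we apply Kaufman's energy method for projections
\cite{Kaufman,Mattila} in its transversal form (cf.\ \cite{PS}).

Section~\ref{sec:prel} fixes the notation and reduces the problem to a modulus
attached to touching positions. This modulus is estimated in
Section~\ref{sec:plane} for $n=2$ and in Section~\ref{sec:high} for $n\ge3$.
Section~\ref{sec:stab} contains the main theorem, a quantitative form of the
finite-dimensional theorem of \cite{DMM}, and the application to cyclic
projections. The examples proving optimality are in Section~\ref{sec:ex}.

\section{Notations and preliminaries}\label{sec:prel}

Throughout, $n,r\ge2$ are integers and $m$ is given by \eqref{eq:m}. We write
$|\cdot|$ for the Euclidean norm, $\B$ for the closed Euclidean unit ball of the
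space under consideration, and $\vol_j$ for $j$-dimensional volume. The Haar
probability on $\SO(n)^r$ is denoted by $\PP$. The notation $a\lesssim b$ means
that $a\le cb$ for a constant $c$ depending only on $n$ and $r$.

\begin{definition}
Let $C_1,\dots,C_r\subset\R^n$ be closed convex sets with nonempty intersection
$C$. The \emph{residual} of $v\in\R^n$ is $\res(v)=\max_i\dist(v,C_i)$. The sets
satisfy an \emph{error bound with exponent} $\alpha\in(0,1]$ if for each $R>0$
there is $\kappa$ such that $\dist(v,C)\le\kappa\res(v)^\alpha$ for all $v\in R\B$.
\end{definition}

If each set is perturbed by at most $\delta$ in the Hausdorff metric, every
solution of the perturbed problem has residual at most $\delta$. Conversely, a
point with residual $\delta$ solves a problem in which each set is translated by
at most $\delta$. So error bounds express precisely the H\"older stability of the
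problem.

\begin{fact}\label{fact:helly}
If $r>n$ and $C\ne\emptyset$, then
$\dist(v,C)=\max_{|I|=n}\dist\bigl(v,\bigcap_{i\in I}C_i\bigr)$.
\end{fact}

\begin{proof}
Let $d$ be the maximum. Any $n+1$ of the sets $C_1,\dots,C_r,v+d\B$ have a common
point. By Helly's theorem, $\dist(v,C)\le d$. The reverse inequality is clear.
\end{proof}

\subsection*{The contact modulus}
From here to the end of Section~\ref{sec:high} we assume that $r\le n$, so that
$m=(r-1)n$, and that $A_1,\dots,A_r\subset\R^n$ are nonempty, compact and convex.
An element $U=(U_1,\dots,U_r)$ of $\SO(n)^r$ acts on $(\R^n)^r$ factor by factor.
Put
\[
K=A_1\times\dots\times A_r,\qquad L=\{(v,\dots,v):v\in\R^n\},\qquad L_U=U^{-1}L .
\]
The space $L^\perp=\{\zeta:\zeta_1+\dots+\zeta_r=0\}$ has dimension $m$. Let $P_U$
be the orthogonal projection onto $L_U^\perp=U^{-1}L^\perp$. Given
$z\in(\R^n)^r$, we write
\[
C(U,z)=\bigcap_{i=1}^r(U_iA_i+z_i),\qquad
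\hat v=\bigl(U_i^{-1}(v-z_i)\bigr)_{i=1}^r\quad(v\in\R^n).
\]
The map $v\mapsto\hat v$ multiplies distances by $\sqrt r$ and its range is a
translate of $L_U$. Moreover, $v\in C(U,z)$ if and only if $\hat v\in K$.

\begin{definition}
A \emph{contact pair} for $K$ and $U$ is a pair $(\xi,y)$, where $\xi$ is a unit
vector of $L_U^\perp$ and $y$ maximizes $\ip{\xi}{\cdot}$ on $K$. The
\emph{contact modulus} is defined for $t\ge0$ by
\[
\psi_U(t)=\max\bigl\{|x-y|:\ (\xi,y)\text{ is a contact pair},\ x\in K,\
|P_U(x-y)|\le t\bigr\}.
\]
\end{definition}

\begin{remark}\label{rem:basic}
The function $\psi_U$ is bounded and nondecreasing. By compactness, the sets
$\{U:\psi_U(t)\ge\ell\}$ are closed. The space $L_U$, and hence $\psi_U$, does not
change if all the $U_i$ are multiplied on the left by the same rotation.

Let $K'$ be another product of nonempty compact convex sets. If $(\xi,y)$ is a
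contact pair for $K$ and $y'$ maximizes $\ip{\xi}{\cdot}$ on $K'$, then
$(\xi,y+y')$ is a contact pair for $K+K'$, and $K+y'\subset K+K'$. In particular,
the contact modulus does not decrease when $K$ is replaced by $K+K'$.
\end{remark}

The contact modulus controls all translations, including those for which the sets
overlap.

\begin{lemma}\label{lem:EB}
Let $\alpha\in(0,1]$ and suppose that $\psi_U(t)\le\kappa t^\alpha$ for all $t>0$.
If $C(U,z)\ne\emptyset$, then the sets $U_iA_i+z_i$ satisfy
\[
\dist\bigl(v,C(U,z)\bigr)\le\res(v)+\kappa\res(v)^\alpha\qquad(v\in\R^n).
\]
\end{lemma}

\begin{proof}
Put $\rho=\res(v)$ and choose $x\in K$ with $|x-\hat v|\le\sqrt r\rho$. The point
$b=P_U\hat v$ belongs to $P_UK$ because $C(U,z)\ne\emptyset$. Let
$t=|P_Ux-b|\le\sqrt r\rho$. We claim that some $x'\in K$ satisfies $P_Ux'=b$ and
$|x-x'|\le\kappa t^\alpha$.

We may assume that $t>0$. Let $\lambda\ge1$ be the largest number such that
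$b^*=P_Ux+\lambda(b-P_Ux)$ lies in $P_UK$, and write $b^*=P_Uy$ with $y\in K$. Since
$b^*$ is a boundary point of $P_UK$ in $L_U^\perp$, the point $y$ belongs to a
contact pair. Hence $|x-y|\le\kappa(\lambda t)^\alpha$, and $x'=x+(y-x)/\lambda$
proves the claim.

Now $x'=\hat w$ for some $w\in C(U,z)$, and
$\sqrt r\,|v-w|\le\sqrt r\rho+\kappa(\sqrt r\rho)^\alpha$.
\end{proof}

\section{Contact points of rotated convex sets: the planar case}\label{sec:plane}

In the plane, a maximal inequality treats all scales at once.

\begin{theorem}\label{thm:plane}
Let $n=r=2$ and $A_1,A_2\subset R\B$. Then, for every $\lambda>0$,
\[
\PP\Bigl\{\sup_{t>0}\psi_U(t)^3/t>\lambda\Bigr\}\lesssim R^2/\lambda .
\]
In particular, for almost every $U$ there is $\kappa$ such that
$\psi_U(t)\le\kappa t^{1/3}$ for all $t>0$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:basic} and scaling, we may assume that the sets have nonempty
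interior and that $R=1$. We may also assume that $\lambda$ is large. Identify unit
vectors and rotations with angles. Let $\mu_i$ be the image of arc length on
$\partial A_i$ under the outer normal map, and let $\mu$ be the image of
$\mu_1\times\mu_2$ under subtraction of angles. The total mass of $\mu$ is at most
$4\pi^2$.

Suppose that $\ell=\psi_U(t)$ satisfies $\ell^3>\lambda t$, and let $x,\xi,y$ attain
the maximum defining $\psi_U(t)$. Since $\ell^2\le8$, the ratio $t/\ell<8/\lambda$
is small. The unit vectors $\nu_i=\sqrt2\,\xi_i$ are outer normals to $A_i$ at
$y_i$, and $U_1\nu_1=-U_2\nu_2$. From $\ip{\xi}{y-x}\le t$ we get
$0\le\ip{\nu_i}{y_i-x_i}\le2t$. Moreover, $x-y$ is within $t$ of a vector whose two
components have the same length. It follows that the component of $x_i-y_i$
orthogonal to $\nu_i$ has length at least $\ell/2$.

Choose orthonormal coordinates with origin $y_i$ and second axis $-\nu_i$, in which
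$x_i$ has positive first coordinate. Over $[0,\ell/2]$, the lower boundary of $A_i$
is the graph of a convex function $\phi\ge0$ with $\phi(0)=0$ and
$\phi(\ell/2)\le2t$. Its slopes on $(0,\ell/4)$ lie in $[0,8t/\ell]$. Hence $\mu_i$
gives mass at least $\ell/4$ to the arc of radius $8t/\ell$ about $\nu_i$.

Therefore $\mu$ gives mass at least $\ell^2/16$ to the arc of radius $16t/\ell$
about the angle $\nu_1-\nu_2=U_2-U_1+\pi$. At this angle, which is uniformly
distributed under $\PP$, the Hardy--Littlewood maximal function of $\mu$ exceeds
$\lambda/512$. The weak type $(1,1)$ inequality gives the result.
\end{proof}

\section{Contact points of rotated convex sets: the higher-dimensional case}
\label{sec:high}

In this section $n\ge3$. For a nonempty compact convex set $Q$, a vector $\xi$ (not
necessarily of norm one) and $t>0$, put
\begin{align*}
S(\xi,t,Q)&=\{x\in Q:\ip{\xi}{x}\ge\max\ip{\xi}{Q}-t\},\\
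D(\xi,t,Q)&=S(\xi,t,Q)-S(\xi,t,Q)+t\B .
\end{align*}
We omit $Q$ and $t$ when they are understood. Both sets depend continuously on $\xi$
in the Hausdorff metric, and $D(\xi)$ is a symmetric convex body. Clearly,
$D(\xi)\subset D(\lambda\xi)$ for $0\le\lambda\le1$, and
\begin{equation}\label{eq:thin}
|\ip{\xi}{v}|\le(1+|\xi|)\,t\qquad(v\in D(\xi,t)).
\end{equation}

For a symmetric compact convex set $D$, let $W_0(D)=1$ and
\[
W_j(D)=\max\{|v_1\wedge\dots\wedge v_j|:v_1,\dots,v_j\in D\}.
\]
We use two standard consequences of John's ellipsoid theorem. If $D\subset\R^j$,
then $\vol_j(D)$ is comparable to $W_j(D)$. If moreover $D$ has nonempty interior
and $D^\circ$ is its polar, then $\vol_j(D)\vol_j(D^\circ)$ is comparable to $1$.
The constants depend only on $j$.

\begin{lemma}\label{lem:slices}
\begin{enumerate}
\item[(a)] If $\lambda\ge1$, then $D(\xi,\lambda t)\subset\lambda D(\xi,t)$.
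\item[(b)] If $|\ip{\eta}{v}|\le t$ for all $v\in D(\xi,t)$, then
$D(\xi,t)\subset2D(\xi+\eta,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y$ maximizes $\ip{\xi}{\cdot}$ on $Q$ and $x\in S(\xi,\lambda t)$, then
$y+(x-y)/\lambda\in S(\xi,t)$.

(b) Let $x\in S(\xi,t)$ and $x'\in Q$. Put $g=\max\ip{\xi}{Q}-\ip{\xi}{x'}$ and
$g'=\max\{g,t\}$. By (a), $x'-x\in(g'/t)D(\xi,t)$, so that
\[
\ip{\xi+\eta}{x'-x}\le(t-g)+g'\le2t .
\]
Thus $S(\xi,t)\subset S(\xi+\eta,2t)$, and we apply (a) again.
\end{proof}

The next lemma says that, in mean square, the slices of any convex set are no
larger than those of a ball, up to a constant.

\begin{lemma}\label{lem:square}
If $Q\subset\B\subset\R^n$, $0<t\le1$ and $0\le j\le n$, then
\[
\int_{|\xi|\le2}W_j\bigl(D(\xi,t,Q)\bigr)^2\,d\xi\lesssim t^j .
\]
\end{lemma}

\begin{proof}
By multilinearity,
$W_j(D(\xi))\lesssim\sum_{i\le j}t^{j-i}W_i(S(\xi)-S(\xi))$. So it is enough to
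prove the estimate with $S(\xi)-S(\xi)$ in place of $D(\xi)$, for $j\ge1$.

Let $\pi:\R^n\to\R^j$ be a coordinate projection. Fix the other $n-j$ coordinates of
$\xi$ and write $\eta=\pi\xi$, $\Gamma(\eta)=\pi S(\xi)$ and
$\Delta(\eta)=\Gamma(\eta)-\Gamma(\eta)$. By the Cauchy--Binet formula and Fubini's
theorem, it suffices to show that
\begin{equation}\label{eq:square}
\int_{\R^j}\vol_j(\Delta(\eta))^2\,d\eta\lesssim t^j .
\end{equation}
The definition of a slice gives
\begin{equation}\label{eq:mono}
\ip{\eta-\eta'}{p-p'}\ge-2t\qquad(p\in\Gamma(\eta),\ p'\in\Gamma(\eta')).
\end{equation}
Put $c=1/(2j+2)$ and consider the Borel set
\[
\Omega=\{(\eta,p):\ \vol_j(\Delta(\eta))>0,\ p+c\Delta(\eta)\subset\Gamma(\eta)\}
\subset\R^j\times\B .
\]
The centroid $p_0$ of a convex body $\Gamma\subset\R^j$ satisfies
$p_0-\Gamma\subset j(\Gamma-p_0)$, and hence $p_0+2c(\Gamma-\Gamma)\subset\Gamma$.
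So the section of $\Omega$ at $\eta$ has volume at least $c^j\vol_j(\Delta(\eta))$.

Now let $\Omega^p$ be the section at $p$, and let $\eta,\eta'\in\Omega^p$. For
$v\in\Delta(\eta)$ we have $p\pm cv\in\Gamma(\eta)$ and $p\in\Gamma(\eta')$, so
$|\ip{\eta-\eta'}{v}|\le2t/c$ by \eqref{eq:mono}. Thus
$\Omega^p\subset\eta+(2t/c)\Delta(\eta)^\circ$, and
\[
\vol_j(\Omega^p)\,\vol_j(\Delta(\eta))\lesssim t^j\qquad
\text{for every }\eta\in\Omega^p .
\]
It follows that $\int_{\Omega^p}\vol_j(\Delta(\eta))\,d\eta\lesssim t^j$.
Integrating over $p\in\B$ and changing the order of integration, we obtain
\eqref{eq:square}.
\end{proof}

\begin{lemma}\label{lem:average}
Let $Q,t,j$ be as in Lemma~\ref{lem:square}, and let $v\in\R^n$ satisfy
$|v|\ge12\sqrt r\,t$. For $\zeta\in\R^n$ put
\[
f_{Q,j}(\zeta,v)=\int_{\SO(n)}\one_{D(V\zeta)}(Vv)\,
\frac{W_j(D(V\zeta))^2}{\vol_n(D(V\zeta))}\,dV .
\]
Then:
\begin{enumerate}
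\item[(a)] $\int_{|\zeta|\le2}f_{Q,j}(\zeta,v)\,d\zeta\lesssim t^j|v|^{-n}$;
\item[(b)] $f_{Q,j}(\zeta,v)\lesssim t^{j-1}|v|^{1-n}$ whenever
$1/(2\sqrt r)\le|\zeta|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $D\subset\R^d$ is convex and contains $0$, then a uniform point of the sphere of
radius $\rho$ lies in $D$ with probability at most $\vol_d(D)/\vol_d(\rho\B)$. For
(a), substitute $\xi=V\zeta$, integrate first in $V$ using this observation, and
apply Lemma~\ref{lem:square}.

For (b) we may assume that $f_{Q,j}(\zeta,v)\ne0$. Then $|\ip{\zeta}{v}|\le3t$ by
\eqref{eq:thin}. So the projection $v'$ of $v$ onto $\zeta^\perp$ satisfies
$|v-v'|\le6\sqrt r\,t$ and $|v'|\ge|v|/2$. Condition on $V\zeta=\xi$ and write
$D=D(\xi)$. Then $Vv'$ is uniformly distributed on a sphere of $\xi^\perp$. Since
$t\B\subset D$, the relation $Vv\in D$ implies $Vv'\in(1+6\sqrt r)D$. Its
conditional probability is therefore
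\[
\lesssim\frac{\vol_{n-1}(D\cap\xi^\perp)}{|v|^{n-1}}
\lesssim\frac{\vol_n(D)}{t\,|v|^{n-1}},
\]
because $D$ contains the cone with base $D\cap\xi^\perp$ and vertex $t\xi/|\xi|$.
Finally, $W_j(D(\xi))^2$ is nonincreasing along rays. Its mean over the sphere
$|\xi|=|\zeta|$ is thus at most its mean over the ball $|\xi|\le|\zeta|$, which is
$\lesssim t^j$ by Lemma~\ref{lem:square}.
\end{proof}

We now show that a single unstable contact forces a certain integral to be large.
The integrand does not depend on $U$; only the domain of integration does.

\begin{lemma}\label{lem:count}
Suppose that $\psi_U(t)\ge\ell\ge2t>0$, and write $D(\xi)=D(\xi,t,K)$. Then
\[
t^{m-2}\lesssim
\int\limits_{\substack{\xi\in L_U^\perp\\ 1/2\le|\xi|\le2}}\
\int\limits_{\substack{e\in L_U\\ |e|\ge\ell/8}}
\frac{\one_{D(\xi)}(e)}{|e|^2}\,
\frac{W_m(D(\xi))^2}{\vol_{rn}(D(\xi))}\,de\,d\xi .
\]
\end{lemma}

\begin{proof}
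Write $P=P_U$. Take a contact pair $(\xi_0,y)$ and $x\in K$ such that
$|x-y|\ge\ell$ and $|P(x-y)|\le t$. Then $x,y\in S(\xi_0)$, so the vector
$e_0=x-y-P(x-y)$ belongs to $L_U\cap D(\xi_0)$, and $|e_0|\ge\ell/2$. Put
\[
\Xi=\xi_0+\tfrac t2\bigl(PD(\xi_0)\bigr)^\circ ,
\]
where the polar is taken in $L_U^\perp$. Every $\xi\in\Xi$ satisfies
$|\xi-\xi_0|\le1/2$ and, by Lemma~\ref{lem:slices}, $D(\xi)\supset\frac12D(\xi_0)$.
Hence
\begin{equation}\label{eq:cell}
t^m\lesssim\int_\Xi\vol_m(PD(\xi))\,d\xi .
\end{equation}

Fix $\xi\in\Xi$, and put $D=D(\xi)$ and $M=L_U\cap D$. Let $w$ be a point of $M$ of
maximal norm. Since $e_0/2\in M$, we have $|w|\ge\ell/4$. The subset
$\frac34w+\frac14M$ of $M$ consists of points of norm at least $|w|/2$. So
$M'=\{e\in M:|e|\ge\ell/8\}$ has volume at least $4^{-n}\vol_n(M)$. By the
Brunn--Minkowski inequality and symmetry, $M$ has the largest volume among the
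sections of $D$ parallel to $L_U$. Therefore
\begin{equation}\label{eq:section}
\vol_{rn}(D)\lesssim\vol_n(M')\,\vol_m(PD).
\end{equation}

Next, let $e\in M'$ and $v_1,\dots,v_m\in D$. In an orthonormal basis of $L_U^\perp$
that starts with $\xi/|\xi|$, expand the determinant of $Pv_1,\dots,Pv_m$ along the
first row. By \eqref{eq:thin}, and since $P$ factors through the orthogonal
projection onto $e^\perp$,
\[
|Pv_1\wedge\dots\wedge Pv_m|\le3t\sum_{i=1}^m\Bigl|\bigwedge_{k\ne i}Pv_k\Bigr|
\le\frac{3t}{|e|}\sum_{i=1}^m\Bigl|e\wedge\bigwedge_{k\ne i}v_k\Bigr| .
\]
Thus $\vol_m(PD)\lesssim t\,W_m(D)/|e|$. Together with \eqref{eq:section}, this gives
\[
\vol_m(PD)\lesssim\int_{M'}\frac{\vol_m(PD)^2}{\vol_{rn}(D)}\,de
\lesssim t^2\int_{M'}\frac{W_m(D)^2}{|e|^2\vol_{rn}(D)}\,de .
\]
We conclude by inserting this estimate in \eqref{eq:cell}.
\end{proof}

We can now prove the estimate at which this section aims.

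\begin{theorem}\label{thm:high}
Let $n\ge3$, $2\le r\le n$ and $A_1,\dots,A_r\subset R\B$. Then, for all $t,\ell>0$,
\[
\PP\{\psi_U(t)\ge\ell\}\lesssim\frac{R^m\,t}{\ell^{m+1}} .
\]
Consequently, for almost every $U$,
\begin{equation}\label{eq:log}
\psi_U(t)^{m+1}=O\bigl(t\log^2(1/t)\bigr)\qquad(t\to0^+).
\end{equation}
\end{theorem}

\begin{proof}
By scaling, let $R=1$. We may assume that $\ell\le2\sqrt r$, since otherwise the
event is empty. We may then assume that $t\le\ell/(96r)$, since otherwise the bound
is trivial.

Write $D_i=D(\xi_i,t,A_i)$. We have
$S(\xi,t,K)\subset\prod_iS(\xi_i,t,A_i)\subset S(\xi,rt,K)$, and so, by
Lemma~\ref{lem:slices},
\[
D(\xi,t,K)\subset D_1\times\dots\times D_r\subset rD(\xi,t,K).
\]
By multilinearity, the integrand in Lemma~\ref{lem:count} is therefore
\[
\lesssim\frac1{|e|^2}\sum_{j}\ \prod_{i=1}^r\one_{D_i}(e_i)\,
\frac{W_{j_i}(D_i)^2}{\vol_n(D_i)},
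\]
where the sum runs over $j\in\{0,\dots,n\}^r$ with $j_1+\dots+j_r=m$. Substitute
$e_i=U_i^{-1}v$ and $\xi_i=U_i^{-1}\zeta_i$, where $v\in\R^n$ and $\zeta\in L^\perp$.
Taking expectations and using the independence of the $U_i$, we get
\[
\PP\{\psi_U(t)\ge\ell\}\lesssim t^{2-m}\sum_j
\int\limits_{|v|\ge\ell/(8\sqrt r)}\frac1{|v|^2}
\int\limits_{\substack{\zeta\in L^\perp\\ 1/2\le|\zeta|\le2}}
\prod_{i=1}^rf_{A_i,j_i}(\zeta_i,v)\,d\zeta\,dv .
\]
The inner domain is covered by the $r$ regions on which $|\zeta_k|\ge1/(2\sqrt r)$.
On the $k$-th region we bound the $k$-th factor by Lemma~\ref{lem:average}(b). The
remaining $\zeta_i$ form a system of linear coordinates on $L^\perp$, so we can
integrate the other factors separately by Lemma~\ref{lem:average}(a). The inner
integral is thus $\lesssim t^{m-1}|v|^{1-rn}$, and
\[
\PP\{\psi_U(t)\ge\ell\}\lesssim t\int_{|v|\ge\ell/(8\sqrt r)}|v|^{-1-rn}\,dv
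\lesssim t\,\ell^{\,n-1-rn}=t\,\ell^{-m-1}.
\]
For \eqref{eq:log}, apply the Borel--Cantelli lemma with $t=2^{-k}$ and
$\ell^{m+1}=k^22^{-k}$, and use the monotonicity of $\psi_U$.
\end{proof}

\section{H\"older stability of feasible points and of minimal distance points}
\label{sec:stab}

We return to arbitrary $n,r\ge2$. We keep the notation $C(U,z)$ for unbounded sets
too.

\begin{theorem}\label{thm:main}
Let $m=n(\min\{r,n\}-1)$ and $\alpha\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] Either $\alpha<1/(m+1)$, or $n=2$ and $\alpha=1/3$.
\item[(ii)] For all nonempty closed convex sets $A_1,\dots,A_r\subset\R^n$, almost
every $U\in\SO(n)^r$ has the following property. For each $R>0$ there is $\kappa$
such that
\[
\dist\bigl(v,C(U,z)\bigr)\le\kappa\,\max_i\dist(v,U_iA_i+z_i)^\alpha
\]
whenever $v,z_1,\dots,z_r\in R\B$ and $C(U,z)\cap R\B\ne\emptyset$.
\item[(iii)] For all convex bodies $A_1,\dots,A_r\subset\R^n$, for almost every $U$
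and for every $z$ with $C(U,z)\ne\emptyset$, the sets $U_iA_i+z_i$ satisfy an error
bound with exponent $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and suppose first that the sets are compact. By
Theorems~\ref{thm:plane} and~\ref{thm:high}, for almost every $U$ the contact
modulus of each subfamily of $\min\{r,n\}$ sets is at most $\kappa t^\alpha$, for some
$\kappa$ and all $t>0$. Lemma~\ref{lem:EB} and Fact~\ref{fact:helly} give
\begin{equation}\label{eq:global}
\dist\bigl(v,C(U,z)\bigr)\le\res(v)+\kappa\res(v)^\alpha
\end{equation}
for all $v$ and all $z$ such that $C(U,z)\ne\emptyset$.

In general it suffices to consider $R\in\N$. If $v$ and $z$ are as in (ii), then
$\res(v)\le2R$. Replacing each $A_i$ by $A_i\cap4R\B$ does not change $\res(v)$, and
it replaces $C(U,z)$ by a nonempty subset. So (ii) follows from \eqref{eq:global},
applied to countably many truncated families.

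Clearly (ii) implies (iii). Example~\ref{ex:main} below shows that (iii) implies (i).
\end{proof}

For compact sets, \eqref{eq:global} also shows that the solution map
$z\mapsto C(U,z)$ is $\alpha$-H\"older for the Hausdorff metric on its whole domain,
boundary included.

We turn to pairs of sets that need not meet. Let $X$ be $\R^n$ with an arbitrary
norm $\|\cdot\|$ and unit ball $B_X$. In the next theorem distances refer to this
norm, and we put
\[
\Min(A,B)=\{a\in A:\dist(a,B)=\dist(A,B)\}.
\]
Let $h_N(A,B)$ be the least $\delta\ge0$ such that
$A\cap NB_X\subset B+\delta B_X$ and $B\cap NB_X\subset A+\delta B_X$. We write
$A_k\to A$ if $h_N(A_k,A)\to0$ for every $N\in\N$. This is the Attouch--Wets
convergence, which in $X$ agrees with the Kuratowski--Painlev\'e convergence.

Let all the sets be nonempty, closed and convex. Suppose that $A_k\to A$, that
$B_k\to B$, and that $a_k\in A_k$ and $b_k\in B_k$ realize $\dist(A_k,B_k)$.
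Theorem~3.5 of \cite{DMM} states that, if $\Min(A,B)$ is nonempty and bounded, then a
subsequence of $\{a_k\}$ converges to a point of $\Min(A,B)$. In general position we
obtain a rate, and the exponent does not deteriorate when the sets are disjoint.

\begin{theorem}\label{thm:min}
Let $A,B\subset X$ be nonempty closed convex sets. Let $0<\alpha<1/(n+1)$, or let
$n=2$ and $\alpha=1/3$. For almost every $V\in\SO(n)$, the following holds for every
translate $A'$ of $VA$ such that $\Min(A',B)$ is nonempty and bounded.

If $A_k\to A'$ and $B_k\to B$ are sequences of nonempty closed convex sets, and
$a_k\in A_k$, $b_k\in B_k$ satisfy $\|a_k-b_k\|=\dist(A_k,B_k)$, then there are $N$
and $\kappa$ such that
\[
\dist\bigl(a_k,\Min(A',B)\bigr)\le\kappa\,\max\{h_N(A_k,A'),h_N(B_k,B)\}^\alpha
\qquad(k\in\N).
\]
\end{theorem}

\begin{proof}
Put $A^R=A\cap R\B$ and $B^R=B\cap R\B$. By Theorems~\ref{thm:plane}
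and~\ref{thm:high} and Remark~\ref{rem:basic}, for almost every $V$ and all large
$R\in\N$, the contact moduli of $A^R\times B^R$ and of $A^R\times(B^R+RB_X)$ at
$U=(V,I)$ are bounded by a multiple of $t^\alpha$. Fix such a $V$ and let $A'=VA+z$.

Let $d=\dist(A',B)$, and take $a\in A'$ and $b\in B$ with $\|a-b\|=d$. The theorem
just quoted, applied to subsequences, shows that $\{a_k\}$ is bounded. So is
$\{b_k\}$, because $\limsup_k\|a_k-b_k\|\le d$. Choose $N$ such that $NB_X$ contains
$a$, $b$ and both sequences, and let $\delta_k\to0$ be the maximum in the statement.
Then $\|a_k-b_k\|\le d+2\delta_k$. There are $a_k'\in A'$ and $b_k'\in B$ within
$\delta_k$ of $a_k$ and $b_k$, respectively, and so
\[
\|a_k'-b_k'\|\le d+4\delta_k .
\]
Take an integer $R\ge d$ so large that $a,a_k'\in VA^R+z$ and $b,b_k'\in B^R$ for
all $k$. If $d=0$, the conclusion follows from Lemma~\ref{lem:EB}, applied to
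$A^R\times B^R$ and to the points $a_k'$.

Suppose that $d>0$, and put $u=(a-b)/d$. Separating $A'$ from $B+dB_X$, we find a
vector $\zeta$ of dual norm one such that $\inf\ip{\zeta}{A'}\ge\sup\ip{\zeta}{B}+d$.
Then $a$ minimizes $\ip{\zeta}{\cdot}$ on $A'$, while $b$ and $u$ maximize it on $B$
and on $B_X$, respectively. Hence the point
\[
y=\bigl(V^{-1}(a-z),\ b+Ru\bigr)
\]
and the normalization of $(-V^{-1}\zeta,\zeta)$ form a contact pair for
$K=A^R\times(B^R+RB_X)$. Choose $p_k\in B^R+dB_X$ with $\|p_k-a_k'\|\le4\delta_k$,
and put
\[
x_k=\bigl(V^{-1}(a_k'-z),\ p_k+(R-d)u\bigr)\in K .
\]
The difference $x_k-y=(V^{-1}(a_k'-a),\,p_k-a)$ is within $O(\delta_k)$ of $L_U$.
Therefore $|x_k-y|=O(\delta_k^\alpha)$, and $\|a_k-a\|=O(\delta_k^\alpha)$.
\end{proof}

Our second application concerns the method of cyclic projections, defined by
$x_{k+1}=P_{C_r}\cdots P_{C_1}x_k$, where $P_{C_i}$ is the Euclidean projection onto
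$C_i$. The passage from an error bound to a rate is well known (see \cite{BLY}); we
include the short argument.

\begin{corollary}\label{cor:proj}
Let $A_1,\dots,A_r\subset\R^n$ be nonempty closed convex sets. Let
$0<\beta<1/(2m)$, or let $n=2$ and $\beta=1/4$. For almost every $U$, every $z$ with
$C(U,z)\ne\emptyset$ and every $x_0$, the cyclic projections onto the sets
$U_iA_i+z_i$ converge to a point $x_\infty\in C(U,z)$, and
\[
|x_k-x_\infty|=O(k^{-\beta}),
\]
uniformly for $x_0$ in a bounded set.
\end{corollary}

\begin{proof}
The exponent $\alpha=2\beta/(1+2\beta)$ satisfies Theorem~\ref{thm:main}(i). Let
$C=C(U,z)$ and $d_k=\dist(x_k,C)$. Each projection decreases the squared distance to
any point of $C$ by at least the squared length of the step. In particular,
$\{x_k\}$ is bounded. The $r$ steps leading from $x_k$ to $x_{k+1}$ have total length
at least $\res(x_k)$. Hence, for some $c>0$,
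\[
d_k^2-d_{k+1}^2\ge\res(x_k)^2/r\ge c\,d_k^{2/\alpha}.
\]
This recursion gives $d_k^2=O(k^{-\alpha/(1-\alpha)})=O(k^{-2\beta})$. Finally,
$|x_l-x_k|\le2d_k$ for all $l\ge k$.
\end{proof}

\section{Examples and final remarks}\label{sec:ex}

The next example completes the proof of Theorem~\ref{thm:main}. All the sets in it
are congruent. The error bound fails for almost every rotation, and at a single
translation.

\begin{example}\label{ex:main}
For all $n,r\ge2$ there is a convex body $A\subset\R^n$ with the following property.
For almost every $U\in\SO(n)^r$ there are $z$ and a unit vector $v$ such that
$\bigcap_i(U_iA+z_i)=\{0\}$ and
\[
\liminf_{s\to0^+}\frac{\res(sv)}{s^{m+1}}\quad
\begin{cases}<\infty&\text{if }n=2,\\ =0&\text{if }n\ge3.\end{cases}
\]
\end{example}

The construction takes three lemmas. Let $r\le n$, and let $K$ be a product of $r$
compact convex sets. We say that $U$ is \emph{flat} for $K$ if there are a contact
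pair $(\xi,y)$ and a nonzero $e\in L_U$ such that
\[
\liminf_{s\to0^+}s^{-m-1}\dist(y+se,K)
\]
is finite when $n=2$, and is zero when $n\ge3$. The planar case rests on the
classical decomposition of an interval as a sum of two Cantor sets.

\begin{lemma}\label{lem:explane}
If $n=r=2$, there is $K$ for which all the elements of a set of positive measure in
$\SO(2)^2$ are flat.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. If $s\in[0,1)$ has binary digits $d_k$, not
eventually equal to $1$, put $\phi(s)=\sum_{k\ge1}d_k4^{-k}$. Define
\[
w_1(s)=\exp(\pi i\phi(s)),\qquad w_2(s)=\exp(-2\pi i\phi(s)),\qquad
\gamma_j(s)=\int_0^sw_j ,
\]
and let $A_j=\conv\gamma_j([0,1])$ for $j=1,2$.

Suppose that $U_1^{-1}U_2$ is the rotation by $\pi\theta$, where $\theta\in(0,1)$ has
infinitely many zero digits in base $4$. Writing each digit as $d+2d'$ with
$d,d'\in\{0,1\}$, we get $\theta=\phi(s_1)+2\phi(s_2)$. This means that
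$e=(w_1(s_1),w_2(s_2))$ belongs to $L_U$. Since $\phi$ is increasing with values in
$[0,1/3]$, the arc $\gamma_1$ turns left and the arc $\gamma_2$ turns right, each by
less than $\pi$. So
\[
\xi=\bigl(-iw_1(s_1),\,iw_2(s_2)\bigr)/\sqrt2,\qquad
y=\bigl(\gamma_1(s_1),\gamma_2(s_2)\bigr)
\]
is a contact pair. If the $k$-th digit of $\theta$ is zero, the points of
$[s_j,s_j+2^{-k}]$ share their first $k-1$ binary digits. Then $w_j$ varies by
$O(4^{-k})$ on this interval, and $\dist(y+2^{-k}e,K)=O(8^{-k})$.
\end{proof}

For $n\ge3$, the boundary of a convex body has room for long thin flat pieces whose
orientation changes from one scale to another. This is the reason why
Theorem~\ref{thm:plane} does not extend. We call a function on $\R^m$ \emph{split}
if it has the form
\[
f(x_1,x_2)+f_3(x_3)+\dots+f_m(x_m)
\]
with real-valued convex summands.

\begin{lemma}\label{lem:function}
Let $m\ge3$. There are a split function $F$ and a compact set $E\subset\R^m$ of
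positive measure such that $F$ is differentiable at each point of $E$ and:
\begin{enumerate}
\item[(a)] $\int_E\int_E|\nabla F(x)-\nabla F(x')|^{-1}\,dx\,dx'<\infty$;
\item[(b)] for all $x\in E$ and $w\in\R^m$,
\[
\liminf_{s\to0^+}\frac{F(x+sw)-F(x)-s\ip{\nabla F(x)}{w}}{s^{m+1}}=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Divide the positive integers into consecutive blocks, the
$j$-th block having $\lceil j^{1/4}\rceil$ elements. Let $j(k)$ be the number of the
block containing $k$. Put $\theta_j=1+\frac12+\dots+\frac1j$ and
\[
v_j=(\cos\theta_j,\sin\theta_j,0,\dots,0),\qquad
u_j=(-\sin\theta_j,\cos\theta_j,0,\dots,0).
\]
We choose numbers $1=\ell_0>\ell_1>\cdots$, tending to $0$, by induction. Each
requirement imposed below holds as soon as $\ell_k$ is small enough, given
$\ell_0,\dots,\ell_{k-1}$.

Let $t_0=1$ and $Q_0(x)=|x|^2/2$. For $k\ge1$ and $j=j(k)$, let $\Lambda_k$ be the
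linear map that multiplies $u_j$ by $j$ and fixes $u_j^\perp$, and put
\[
t_k=j^{-1/8}\ell_k^{m+1},\qquad Q_k(x)=\frac{t_k}{2\ell_k^2}\,|\Lambda_kx|^2 .
\]
With $\Lambda_0=I$, the number
$\sigma_k=-\ip{\Lambda_{k-1}u_j}{\Lambda_{k-1}v_j}/(j|\Lambda_{k-1}v_j|^2)$ satisfies
$|\sigma_k|\le1$, since $|x|\le|\Lambda_{k-1}x|\le j|x|$ for all $x$. If
$e_1,\dots,e_m$ is the standard basis, the vectors
\begin{equation}\label{eq:basis}
\ell_kv_j,\quad\ell_k(u_j/j+\sigma_kv_j),\quad\ell_ke_3,\ \dots,\ \ell_ke_m
\end{equation}
are orthogonal for the form $Q_{k-1}$. They generate a lattice. The open
parallelepipeds with edges \eqref{eq:basis}, centred at the lattice points, are
called \emph{$k$-cells}. We write $c_k(x)$ for the centre of the $k$-cell that
contains $x$.

Let $g_k$ be the maximum of the affine functions tangent to $Q_{k-1}$ at the lattice
points. It is split. The $k$-cells are the Voronoi cells of the lattice for
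$Q_{k-1}$, so $g_k$ is affine on each of them, with gradient
$\nabla Q_{k-1}(c_k(x))$. As $\ell_k\to0$, both $g_k-Q_{k-1}$ and $Q_k$ tend to $0$ on
bounded sets, together with their Lipschitz constants. We require that, on
$[-k,k]^m$, each of these two functions has supremum norm and Lipschitz constant at
most $2^{-k-1}t_{k-1}$. Then $F=\sum_{k\ge1}g_k$ converges locally uniformly and is
split. By telescoping,
\begin{equation}\label{eq:tail}
F=g_1+\dots+g_k+Q_k+R_k,\qquad R_k=\sum_{i>k}(g_i-Q_{i-1}+Q_i),
\end{equation}
and $R_k$ is $t_k$-Lipschitz on $[0,1]^m$.

Let $E_0=(0,1)^m$, regarded as the only $0$-cell, and let $E_k$ be the union of the
$k$-cells contained in $E_{k-1}$. We require that
$\vol_m(E_{k-1}\setminus E_k)\le2^{-k-1}$. Then $E_\infty=\bigcap_kE_k$ has measure at
least $1/2$. On each $k$-cell of $E_k$ the sum $g_1+\dots+g_k$ is affine. By
\eqref{eq:tail}, the subdifferential of $F$ at a point of $E_\infty$ has diameter at
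most $2t_k$ for every $k$. So $F$ is differentiable there.

Call a point \emph{$k$-central} if it lies in a $k$-cell shrunk by the factor $1/2$
about its centre. Such points form a periodic set of density $2^{-m}$, whose periods
tend to $0$ with $\ell_k$. We may therefore require, one index at a time, that the
points of $E_0$ which are $k$-central for no $k$ in the $j$-th block have measure at
most $(1-2^{-m-1})^{\lceil j^{1/4}\rceil}$. These bounds are summable in $j$. So
there is a compact set $E\subset E_\infty$ of positive measure such that, for each
$x\in E$, all but finitely many blocks contain an index $k$ for which $x$ is
$k$-central. Two more requirements on $\ell_k$ appear in the proof of (a).

\emph{Proof of} (a). Let $x,x'\in E_\infty$ lie in the same $(k-1)$-cell and in
different $k$-cells. By \eqref{eq:tail},
\[
\nabla F(x)-\nabla F(x')=\nabla Q_{k-1}\bigl(c_k(x)-c_k(x')\bigr)+O(\ell_k^{m-1}),
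\]
and the first term on the right has norm at least a positive multiple of $\ell_k$.
The constants here do not depend on $\ell_k,\ell_{k+1},\dots$. Since $m\ge3$, we may
require that the error is at most half the norm of the first term.

Consider the function $|\nabla Q_{k-1}(c_k(x)-c_k(x'))|^{-1}$, set equal to $0$ where
$c_k(x)=c_k(x')$. As $\ell_k\to0$ it converges to $|\nabla Q_{k-1}(x-x')|^{-1}$, and it
is dominated by a fixed multiple of $|x-x'|^{-1}$. Hence we may require that the
pairs just considered contribute at most $4I_{k-1}$ to the integral in (a), where
\[
I_k=\sum_{M}\int_M\int_M|\nabla Q_k(x-x')|^{-1}\,dx\,dx'
\]
and $M$ runs over the $k$-cells of $E_k$. Any two distinct points of $E$ are separated
at some first level $k$, so it remains to show that $\sum_kI_k<\infty$.

Clearly $I_0<\infty$. Let $k\ge1$ and $j=j(k)$. The difference $d$ of two points of a
$k$-cell satisfies $|\ip{d}{v_j}|\le2\ell_k$, $|\ip{d}{u_j}|\le\ell_k/j$, and
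$|d_i|\le\ell_k$ for $i\ge3$. Moreover,
\[
|\nabla Q_k(d)|=\frac{t_k}{\ell_k^2}\,|\Lambda_k^2d|
\ge\frac{j\,t_k}{\ell_k^2}\,|\ip{d}{v_j}|^{1/2}\,|\ip{d}{u_j}|^{1/2}.
\]
Integrating in $d$ and using $\vol_m(E_k)\le1$, we get
\[
I_k\lesssim\frac{\ell_k^{m+1}}{j^{3/2}\,t_k}=j^{-11/8}.
\]
Since $\sum_j\lceil j^{1/4}\rceil j^{-11/8}<\infty$, (a) follows.

\emph{Proof of} (b). Let $x\in E$; we may assume that $|w|=1$. The angles $\theta_j$
tend to infinity with increments $1/j$, so $|\ip{w}{u_j}|\le1/j$ for infinitely many
$j$. For a large $j$ of this kind, choose $k$ in the $j$-th block such that $x$ is
$k$-central, and put $s=\ell_k/10$. The coordinates of $sw$ in the basis
\eqref{eq:basis} are at most $1/5$ in absolute value. So $x+sw$ lies in the same
$k$-cell as $x$. Also $|\Lambda_kw|^2\le2$. By \eqref{eq:tail},
\[
0\le F(x+sw)-F(x)-s\ip{\nabla F(x)}{w}\le Q_k(sw)+2t_ks\le t_k=j^{-1/8}(10s)^{m+1}.
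\]
Letting $j\to\infty$ gives (b).
\end{proof}

\begin{lemma}\label{lem:exhigh}
If $n\ge3$ and $2\le r\le n$, there is $K$ for which all the elements of a set of
positive measure in $\SO(n)^r$ are flat.
\end{lemma}

\begin{proof}
\emph{Step 1: a degenerate configuration of subspaces.} Let $e_1,\dots,e_n$ be the
standard basis of $\R^n$. Put $\nu_i=e_i$ and $H_i=\nu_i^\perp$ for $i<r$, and
\[
\nu_r=-(e_1+\dots+e_{r-1}),\qquad H_r=\spn\{e_1,\dots,e_{r-1},e_n\}\cap\nu_r^\perp .
\]
The space $H=H_1\times\dots\times H_r$ has dimension $(r-1)(n-1)+(r-1)=m$, and
$H\cap L$ is spanned by $\bar e=(e_n,\dots,e_n)$. The vector $\nu=(\nu_1,\dots,\nu_r)$
lies in $L^\perp$ and is orthogonal to $H$. So, if $P$ is the orthogonal projection
onto $L^\perp$, then $PH=L^\perp\cap\nu^\perp$.

In each $H_i$ choose a basis whose sum is $e_n$. Together these give a basis
$w_1,\dots,w_m$ of $H$ with sum $\bar e$. Since $\dim H_1\ge2$, we may assume that
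$w_1$ and $w_2$ come from $H_1$. If $w_j$ comes from $H_i$, let $\eta_j\in(\R^n)^r$
have $\nu_i$ in the $i$-th factor and $0$ elsewhere. Note that $\eta_1=\eta_2$ and
$\ip{\nu}{\eta_j}>0$. For $q\in\R^m$ put
\[
w_j(q)=w_j-q_j\eta_j,\qquad\Phi(U,q)=\det\bigl(PUw_1(q),\dots,PUw_m(q)\bigr).
\]
If $(U,q)$ is close to $(I,0)$ and $\Phi(U,q)=0$, then there are $a\in\R^m$ and a unit
vector $\xi\in L_U^\perp$ such that
\begin{equation}\label{eq:degenerate}
0\ne\sum_ja_jw_j(q)\in L_U,\qquad\ip{\xi}{w_j(q)}=0,\qquad\ip{\xi}{\eta_j}>0
\quad(1\le j\le m).
\end{equation}
Indeed, the $w_j(q)$ are independent, and by compactness any unit vector of
$L_U^\perp$ orthogonal to all of them is close to $\pm\nu/|\nu|$.

At $(I,0)$ the matrix defining $\Phi$ has rank $m-1$, its kernel is spanned by
$(1,\dots,1)$, and its range is orthogonal to $\nu$. So the differential of $\Phi$
there is a nonzero multiple of the differential of $\ip{\nu}{U\sum_jw_j(q)}$. It
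follows that $\partial\Phi/\partial q_j\ne0$ for every $j$, and that the derivative
of $\Phi$ is nonzero when $U_1$ rotates the plane spanned by $e_1$ and $e_n$. By the
implicit function theorem, there are local coordinates $(\tau,u)$ on $\SO(n)^r$,
centred at $I$ and with $\tau\in\R$, in which the equation $\Phi=0$ reads
\[
\tau=\Psi(u,q).
\]
Here $\Psi$ is smooth, $\Psi(0,0)=0$, and all the coordinates of
$p=\nabla_q\Psi(0,0)$ are nonzero.

\emph{Step 2: solving the equation with gradients of $F$.} Let $F$ and $E$ be given by
Lemma~\ref{lem:function}; note that $m\ge3$. Fix a small $\rho>0$. Let $\mu$ be the
image of Lebesgue measure on $E$ under $\rho\nabla F$. It is carried by
$\Sigma=\rho\nabla F(E)$, which is compact because $\nabla F$ is continuous on $E$.
For $b\in[1,2]^m$ define the invertible map
\[
T_bq=(b_1q_1-b_2q_2,\ b_2q_1+b_1q_2,\ b_3q_3,\ \dots,\ b_mq_m),
\]
and let $Y_j=\partial T_b/\partial b_j$. For $|u|\le\rho$ and distinct $q,q'\in\Sigma$,
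put $\Delta(b)=\Psi(u,T_bq)-\Psi(u,T_bq')$. Then
\[
\partial\Delta/\partial b_j=\ip{p}{Y_j(q-q')}+O(\rho\,|q-q'|).
\]
The linear map $d\mapsto(\ip{p}{Y_jd})_{j=1}^m$ is invertible. So, if $\rho$ is small,
one of the partial derivatives of $\Delta$ has absolute value at least $c|q-q'|$ on
the whole cube, with $c>0$ fixed. Consequently,
\[
\vol_m\{b:|\Delta(b)|\le\epsilon\}\le\frac{2\epsilon}{c\,|q-q'|}\qquad(\epsilon>0).
\]
Let $\mu_{b,u}$ be the image of $\mu$ under $q\mapsto\Psi(u,T_bq)$. Fatou's lemma and
Lemma~\ref{lem:function}(a) give
\[
\int_{[1,2]^m}\int\liminf_{\epsilon\to0^+}
\frac{\mu_{b,u}([\tau-\epsilon,\tau+\epsilon])}{2\epsilon}\,d\mu_{b,u}(\tau)\,db
\le\frac1c\iint\frac{d\mu(q)\,d\mu(q')}{|q-q'|}<\infty .
\]
A finite Borel measure on $\R$ is absolutely continuous if its lower density is finite
almost everywhere with respect to the measure itself \cite[Theorem~2.12]{Mattila}.
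So, for each $u$, the set $\Psi(u,T_b\Sigma)$ has positive length for almost every
$b$. By Fubini's theorem we can fix $b$ such that the compact set
\[
\mathcal U=\{(\tau,u):|u|\le\rho,\ \tau\in\Psi(u,T_b\Sigma)\}\subset\SO(n)^r
\]
has positive measure.

\emph{Step 3: the sets.} Let $T_b^*$ be the transpose of $T_b$. The function
$G(x)=\rho F(T_b^*x)$ is split; write $G=f(x_1,x_2)+f_3(x_3)+\dots+f_m(x_m)$. It has
property (b) of Lemma~\ref{lem:function} on $E'=(T_b^*)^{-1}E$, and
$\nabla G(E')=T_b\Sigma$. Take a closed coordinate cube $\Omega$ containing $E'$ in its
interior, and put
\[
\gamma(x)=\sum_{j=1}^mx_jw_j-f(x_1,x_2)\,\eta_1-\sum_{j=3}^mf_j(x_j)\,\eta_j,\qquad
K=\conv\gamma(\Omega).
\]
The $r$ components of $\gamma$ depend on disjoint groups of variables. So $K$ is a
product of $r$ compact convex sets.

Let $U\in\mathcal U$. There is $x\in E'$ such that $q=\nabla G(x)$ satisfies
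$\Phi(U,q)=0$. Take $a$ and $\xi$ as in \eqref{eq:degenerate}. The partial derivatives
of $\gamma$ at $x$ are the vectors $w_j(q)$. The function $\ip{\xi}{\gamma(\cdot)}$ is
concave and has zero gradient at $x$. Hence $(\xi,\gamma(x))$ is a contact pair. Put
$e=\sum_ja_jw_j(q)$. The first order Taylor remainders of the summands of $G$ are
nonnegative, and they add up to the remainder of $G$. Therefore, for small $s>0$,
\[
\dist(\gamma(x)+se,K)\le|\gamma(x)+se-\gamma(x+sa)|
\lesssim G(x+sa)-G(x)-s\ip{q}{a}.
\]
By property (b), $U$ is flat for $K$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:main}]
Suppose first that $r\le n$. By Lemmas~\ref{lem:explane} and~\ref{lem:exhigh}, there
are a product $K$ and a set $\mathcal U$ of positive measure whose elements are flat
for $K$. Let $\{V_k\}$ be dense in $\SO(n)^r$, and write
\[
\sum_{k\ge1}2^{-k}V_kK=A_1'\times\dots\times A_r',\qquad A=A_1'+\dots+A_r'+\B .
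\]
If $UV_k\in\mathcal U$, then $U$ is flat for $2^{-k}V_kK$. By Remark~\ref{rem:basic} it
is then flat for $A^r=A\times\dots\times A$.

Let $\mathcal N$ be the complement of $\bigcup_k\mathcal UV_k^{-1}$. The continuous
function $V\mapsto\PP(\mathcal N\cap\mathcal UV^{-1})$ vanishes on a dense set, and its
integral is $\PP(\mathcal N)\PP(\mathcal U)$. So $\PP(\mathcal N)=0$, and almost every
$U$ is flat for $A^r$. By Theorems~\ref{thm:plane} and~\ref{thm:high}, the contact
modulus of $A^r$ also satisfies $\psi_U(0)=0$ for almost every $U$.

Fix $U$ with both properties, and let $y$ and $e$ be as in the definition of flatness.
After rescaling, $e=(U_i^{-1}v)_{i=1}^r$ with $|v|=1$. Put $z_i=-U_iy_i$. Since
$\psi_U(0)=0$, we have $A^r\cap(y+L_U)=\{y\}$, that is, $C(U,z)=\{0\}$. Moreover,
$\res(sv)\le\dist(y+se,A^r)$. This proves the assertion for $r\le n$.

If $r>n$, use the body constructed for $n$ sets, and translate the other copies of $A$
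so that they contain $0$ in their interior.
\end{proof}

\begin{remark}
The range of exponents in Theorem~\ref{thm:min} is optimal too. In
Example~\ref{ex:main} with $r=2$, the point $sv$ becomes a common point of the two
sets when each is translated by at most $\res(sv)$, while its Euclidean distance from
the unique solution of the original problem is $s$.
\end{remark}

\begin{remark}
The same example shows that the range of $\beta$ in Corollary~\ref{cor:proj} cannot be
enlarged. Let $Q$ be closed and convex, $p=P_Qx$ and $\dist(w,Q)\le\rho$. Then
$\ip{x-p}{p-w}\ge-\rho|x-p|$, and hence
\[
|p-w|^2\le|x-w|^2+\rho^2 .
\]
Start the cyclic projections at $x_0=sv$, where $\res(sv)\le\eta s^{m+1}$. Taking
$w=x_0$ we get $|x_k-x_0|^2\le rk\eta^2s^{2m+2}$. Since $x_\infty=0$, it follows that
\[
|x_k-x_\infty|\ge s/2\qquad\text{for }k=\lfloor(4r\eta^2s^{2m})^{-1}\rfloor .
\]
So the worst error after $k$ cycles, over $x_0\in\B$, is not $O(k^{-1/(2m)})$ if
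$n\ge3$, and is not $o(k^{-1/4})$ if $n=2$.
\end{remark}

\begin{remark}
For $n\ge3$ we have determined the H\"older exponents but not the finer modulus. By
\eqref{eq:log} a logarithmic correction to $t^{1/(m+1)}$ suffices for the contact
modulus, and by Example~\ref{ex:main} some unbounded correction is necessary. We do
not know the smallest one.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AAFM} R.~Arya, S.~Arya, G.~D.~da Fonseca and D.~M.~Mount, \emph{Optimal bound
on the combinatorial complexity of approximating polytopes}, ACM Trans. Algorithms
\textbf{18} (2022).

\bibitem{BB93} H.~H.~Bauschke and J.~M.~Borwein, \emph{On the convergence of von
Neumann's alternating projection algorithm for two sets}, Set-Valued Anal. \textbf{1}
(1993), 185--212.

\bibitem{BB96} H.~H.~Bauschke and J.~M.~Borwein, \emph{On projection algorithms for
solving convex feasibility problems}, SIAM Rev. \textbf{38} (1996), 367--426.

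\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~S.~Lewis, \emph{Generic optimality
conditions for semialgebraic convex programs}, Math. Oper. Res. \textbf{36} (2011),
55--70.

\bibitem{BLY} J.~M.~Borwein, G.~Li and L.~Yao, \emph{Analysis of the convergence rate
for the cyclic projection algorithm applied to basic semialgebraic convex sets}, SIAM
J. Optim. \textbf{24} (2014), 498--527.

\bibitem{DM} C.~A.~De Bernardi and E.~Miglierina, \emph{Regularity and stability for a
convex feasibility problem}, arXiv:2007.12486.

\bibitem{DMM} C.~A.~De Bernardi, E.~Miglierina and E.~Molho, \emph{Stability of a
convex feasibility problem}, J. Global Optim. \textbf{75} (2019), 1061--1077.
(Numbering refers to the arXiv version of June 2018.)

\bibitem{EBRF} \emph{Error bound for convex inequality systems via error-bound residual
functions}, preprint, arXiv:2612.36997.

\bibitem{ELR} G.~Ewald, D.~G.~Larman and C.~A.~Rogers, \emph{The directions of the line
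segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean
space}, Mathematika \textbf{17} (1970), 1--20.

\bibitem{FPR} J.~H.~G.~Fu, D.~Pokorn\'y and J.~Rataj, \emph{Kinematic formulas for sets
defined by differences of convex functions}, arXiv:1505.03388.

\bibitem{Kaufman} R.~Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika
\textbf{15} (1968), 153--155.

\bibitem{LL} T.~Liu and B.~F.~Louren\c{c}o, \emph{Convergence analysis under consistent
error bounds}, arXiv:2008.12968.

\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces},
Cambridge University Press, 1995.

\bibitem{PS} Y.~Peres and W.~Schlag, \emph{Smoothness of projections, Bernoulli
convolutions, and the dimension of exceptions}, Duke Math. J. \textbf{102} (2000),
193--251.

\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory},
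2nd ed., Cambridge University Press, 2014.

\bibitem{Sturm} J.~F.~Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM
J. Optim. \textbf{10} (2000), 1228--1248.

\bibitem{WLP} X.~Wang, B.~F.~Louren\c{c}o and T.~K.~Pong, \emph{Error bounds for
perspective cones of a class of nonnegative Legendre functions}, arXiv:2509.26289.

\end{thebibliography}

\end{document}
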